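\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\begin{center}
\large\bf On the optimality of Mahalanobis classifiers\\ for Gaussian functional data with a common covariance
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\footnotesize
Regularized Mahalanobis distances, nearest neighbours and many other functional classifiers use the curves only through their mutual $L^2$ distances. We ask whether one of these invariant classifiers is best. For two Gaussian classes with a common covariance operator, equal prior probabilities and $n/2$ training curves each, we construct an explicit Mahalanobis classifier. We compare it with the best invariant classifier for the same sample size, linear or not, chosen with knowledge of the model. If the covariance eigenvalues $\lambda_j$ decay polynomially, the difference between the two error probabilities tends to zero at a polynomial rate, uniformly over all mean functions and all eigenfunctions. More generally, it can be made to tend to zero uniformly whenever $\log(\lambda_1/\lambda_{2n})=o(\sqrt n)$ and $\sum_{j>n/2}\lambda_j=O(n\lambda_{2n})$. No classifier can improve the order $\sqrt n$ by more than a logarithmic factor, and no classifier has the property under these two conditions if the covariances are allowed to differ.
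\end{abstract}

\section{Introduction}

\noindent\textit{Mahalanobis distances and functional classification}

Consider two Gaussian processes in $L^2[0,1]$ with means $m_+$, $m_-$ and a common injective covariance operator $\K$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\K$ and $e_1,e_2,\dots$ its orthonormal eigenfunctions. We observe independent curves $X_1,\dots,X_n$ with known labels $Y_i=\pm1$, half of them from each class. A further independent curve $X_{n+1}$ comes from either class with probability $1/2$ and has to be classified. We denote by $R_n(g)$ the error probability of a classifier $g$, averaged over all $n+1$ curves.

In low dimension one assigns $X_{n+1}$ to the class whose sample mean is closer in Mahalanobis distance. For curves this distance has to be regularized, and the usual proposals have the form
\begin{equation}\label{eq:template}
\widehat M(x,z)^2=\sum_i w_i\,\frac{\ip{x-z}{\hat e_i}^2}{\hat\lambda_i},
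\end{equation}
where $(\hat\lambda_i,\hat e_i)$ are the eigenpairs of a sample covariance operator. \citet{galeano} truncate the sum, \citet{ghiglietti} obtain the weights from an auxiliary function, and \citet{bbc} are led by reproducing kernel arguments to $w_i=\hat\lambda_i^2/(\hat\lambda_i+\alpha)^2$. The last authors prove that their distance is invariant under isometries, and they compare the resulting classifier with several competitors by simulation. The winner changes with the model. In their examples with a common covariance it is often a nearest neighbour rule.

\medskip
\noindent\textit{On the difficulties of deciding which classifier is best}

Two questions arise. Which weights should be used in \eqref{eq:template}? And is anything lost by using a Mahalanobis distance at all? Consistency does not answer them, since many rules approach the Bayes error when the model is fixed and $n\to\infty$. Minimax rates describe only the least favourable models in a smoothness class.

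Invariance suggests a sharper benchmark. Call a (possibly randomized) classifier \emph{invariant} if it depends on the curves only through the distances $\|X_i-X_j\|$, $i,j\le n+1$. This covers the rules above, nearest neighbours, partial least squares and methods based on radial kernels, with or without cross-validation. Put
\[
R_n^*=\inf\{R_n(g):\ g\text{ invariant}\}.
\]
The infimum is taken separately for each model and each $n$. The minimizing rule may therefore use all the $\lambda_j$ and all the numbers $|\ip{m_+-m_-}{e_j}|$, and it need not be linear.

\medskip
\noindent\textit{The results}

We show that a single explicit choice of weights in \eqref{eq:template} nearly attains $R_n^*$. The bound involves $\K$ only through
\begin{equation}\label{eq:kL}
L=1+\log\frac{\lambda_1}{\lambda_{2n}},\qquad \kappa=\frac1{n\lambda_{2n}}\sum_{j>n/2}\lambda_j\ \ge 1 .
\end{equation}
If $\lambda_j$ is of order $j^{-\tau}$ for some $\tau>1$, as for Brownian motion, the Brownian bridge and the Ornstein--Uhlenbeck process, then $L=O(\log n)$ and $\kappa=O(1)$. Our classifier $\hat g$ depends on a block length $k$. Theorem~\ref{th:main} is a finite sample inequality which implies
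\[
\sup_{m_+,\,m_-}\big(R_n(\hat g)-R_n^*\big)\longrightarrow0\qquad\text{if }\ \kappa=O(1),\quad k\to\infty,\quad kL=o(\sqrt n).
\]
Nothing is assumed about the means. The classes may be mutually singular, and $m_+-m_-$ may be spread over $n$ or more principal components. Theorem~\ref{th:neg} shows that no classifier has this property if $L$ may reach $\sqrt n\log^3n$, or if the two covariances may differ.

\medskip
\noindent\textit{The organization of this work}

Section~\ref{sec:def} defines the classifier and discusses earlier work. Section~\ref{sec:prop} studies the likelihood of the mutual distances. The optimality theorem is proved in Section~\ref{sec:opt}, and the two impossibility results in Section~\ref{sec:neg}.

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line. A prime denotes transposition. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\|\cdot\|$ for the norm of $L^2[0,1]$ and for operator norms.

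\section{A Mahalanobis classifier with data-driven weights}\label{sec:def}

\subsection{Invariant classifiers and the Gram matrix}

Identify the space of vectors $z\in\R^{n+1}$ with zero sum with $\R^n$, by means of an orthonormal basis. On this space define $\X z=\sum_{i\le n+1}z_iX_i$, and let $G=\X^*\X$ be the centred Gram matrix. Since
$z'Gz=-\frac12\sum_{i,j}z_iz_j\|X_i-X_j\|^2$,
the invariant classifiers are the (randomized) functions of $G$.

Let $y_0=(Y_1,\dots,Y_n,0)$, let $u$ be the projection of $(0,\dots,0,1)$ on the zero-sum vectors, and put $y_t=y_0+tu$. Then
\[
\ip{y_0}{u}=0,\qquad |u|^2=\frac n{n+1},\qquad n\le|y_t|^2\le n+1\quad(|t|\le1).
\]
Write $\mu=(m_+-m_-)/2$ and $\mu_j=\ip{\mu}{e_j}$. If the new curve has label $t=\pm1$, then with $y=y_t$,
\begin{equation}\label{eq:G}
G=\sum_{j\ge1}x_jx_j',\qquad x_j=\X^*e_j=\sqrt{\lambda_j}\,\xi_j+\mu_jy,
\end{equation}
where the $\xi_j$ are independent standard Gaussian vectors in $\R^n$.

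Formula \eqref{eq:G} makes sense for every $y\in\R^n$. We denote by $F(G,y)$ the corresponding density of $G$; it exists by Lemma~\ref{lem:convex} below. For every orthogonal matrix $V$,
\begin{equation}\label{eq:equiv}
F(V'GV,V'y)=F(G,y).
\end{equation}
The best invariant classifier chooses the label $t=\pm1$ with the larger value of $F(G,y_t)$.

\subsection{The proposed definition}

Let $\bar X_+$ and $\bar X_-$ be the two training means. Let $\bar X$ be the mean of all $n+1$ curves, and let $(\hat\lambda_i,\hat e_i)$, $i\le n$, be the nonzero eigenpairs, in decreasing order, of
\[
\widehat\K=\frac1n\sum_{i=1}^{n+1}(X_i-\bar X)\otimes(X_i-\bar X).
\]
Note that $\widehat\K$ ignores the labels and includes the curve to be classified.

Fix an integer $1\le k\le n$ and split $\{1,\dots,n\}$ into blocks $b$ of consecutive indices, with sizes $k\le k_b<2k$. Define
\begin{equation}\label{eq:def}
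Q_b=\frac{nk}{4k_b}\sum_{i\in b}\frac{\ip{\bar X_+-\bar X_-}{\hat e_i}^2}{\hat\lambda_i},
\qquad
\widehat M(x,z)^2=\sum_b\frac{Q_b}{1+Q_b}\sum_{i\in b}\frac{\ip{x-z}{\hat e_i}^2}{\hat\lambda_i}.
\end{equation}
The classifier $\hat g$ assigns the label $+1$ if $\widehat M(X_{n+1},\bar X_+)\le\widehat M(X_{n+1},\bar X_-)$, and $-1$ otherwise. Computing it requires one diagonalization of $G$.

The next result expresses $\hat g$ as a likelihood rule. Let $P_b$ be the orthogonal projection on the eigenvectors of $G$ with indices in $b$.

\begin{proposition}\label{prop:rule}
Put
\[
J_b=\frac{k_b}{|P_by_0|^2+k_b/k},\qquad q_t(G)=\exp\Big(\tfrac12|y_t|^2-\tfrac12\sum_bJ_b|P_by_t|^2\Big).
\]
Then $\hat g=+1$ if and only if $\sum_bJ_b\ip{P_by_0}{u}\le0$, that is, if and only if $q_1\ge q_{-1}$. Moreover, $q_t\ge e^{-1/2}\min(q_1,q_{-1})$ for $|t|\le1$.
\end{proposition}

\begin{proof}
We have $n\widehat\K=\X\X^*$, so the unit eigenvectors of $G$ are $\X^*\hat e_i/(n\hat\lambda_i)^{1/2}$. Also
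\[
\X y_0=\frac n2(\bar X_+-\bar X_-),\qquad \X u=\frac n{n+1}\Big(X_{n+1}-\frac{\bar X_++\bar X_-}2\Big).
\]
Hence $Q_b=(k/k_b)|P_by_0|^2$ and $Q_b/(1+Q_b)=1-J_b/k$. The difference $\widehat M(X_{n+1},\bar X_-)^2-\widehat M(X_{n+1},\bar X_+)^2$ is a positive multiple of $\sum_b(1-J_b/k)\ip{P_by_0}u$. The first claim follows because $\sum_b\ip{P_by_0}u=0$. For the second, $|y_t|^2/2$ varies by at most $1/2$ and the other term of $\log q_t$ is concave in $t$.
\end{proof}

\subsection{Some previous results}

For a fixed Gaussian model, the Bayes error and its attainability by regularized linear rules are studied by \citet{dh}, \citet{bct} and \citet{ks}. Minimax rates over smoothness classes are given by \citet{wang}. \citet{zoz} extend the distance of \citet{bbc} to general Hilbert and Banach spaces. These works do not consider the benchmark $R_n^*$.

The closest results concern a dimension proportional to $n$. \citet{dw} find the limiting error of ridge discriminant analysis, and \citet{serd} optimizes the limiting error within a family of linear rules built from the sample spectrum. See \citet{cheng} for the risk of spectral filters in Hilbert spaces. In these works the form of the competing rules is prescribed. In covariance estimation, equivariance alone forces an estimator to act on the sample eigenvalues, and the best such estimator is described by \citet{lp} and \citet{linpan}. Classification has no such algebraic reduction, and our main task is to prove that an approximate one holds. For the related problem of a spike in rotationally invariant noise, \citet{barbier} predict the optimal performance by the replica method.

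Competing with an invariant oracle is the idea of compound decision theory, where the group consists of permutations \citep{hr}. The weights in \eqref{eq:def} are close in spirit to blockwise shrinkage \citep{ct}. Expressing an excess risk through a relative Fisher information goes back to \citet{brown}.

\section{Some properties of the Gram matrix}\label{sec:prop}

Our aim is to show that $F(G,y_t)$ and $q_t(G)$ have almost the same logarithmic derivative in $t$. In this section $t\in[-1,1]$ is fixed, $y=y_t$, and $G$ has density $F(\cdot,y)$. We assume that $n$ exceeds a large absolute constant, that $k\ge8$ and that $kL\le\sqrt n$. Put
\begin{equation}\label{eq:Delta}
\Delta^2=\sum_{j\ge1}\frac{\mu_j^2}{\max(\lambda_j,\lambda_{2n})},\qquad
\Theta=(\kappa+\Delta^2)^4,\qquad
\varepsilon=\frac1{\sqrt k}+\Big(\frac{kL}{\sqrt n}\Big)^{1/3}.
\end{equation}
The number $2\Delta$ is a regularized Mahalanobis distance between the means. It is always finite.

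\subsection{Convexity of the log-likelihood}

The density $F$ has no useful closed form. We need only the following bounds on its derivatives.

\begin{lemma}\label{lem:convex}
The function $F$ is positive and twice continuously differentiable in $(G,y)$ for positive definite $G$. There is a function $\Gamma\ge1$ of $G$, with $\E\Gamma^2\le C\Theta^2$, such that for all $\eta\in\R^n$ and all symmetric matrices $T$,
\begin{align}
\nabla_y^2\log F\,[\eta,\eta]&\ge-\Gamma|\eta|^2,\label{eq:yy}\\
\nabla_G^2\log F\,[T,T]&\ge-n\Gamma\,|G^{-1/2}TG^{-1/2}|^2,\label{eq:GG}\\
\big|\nabla_G\log F\,[\eta\eta']\big|&\le n\Gamma\,\eta'G^{-1}\eta.\label{eq:Gfirst}
\end{align}
Moreover, if $l_1>\dots>l_n$ are the eigenvalues of $G$ and $\Lambda=1+\log(l_1/l_n)$, then
\begin{equation}\label{eq:extra}
\E\ip{y}{\nabla_y\log F}^2\le Cn\Theta,\qquad \E\Lambda^2\le CL^2\Theta^2 .
\end{equation}
\end{lemma}

\begin{proof}
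Let $A$ be the $2n\times n$ matrix with rows $x_1',\dots,x_{2n}'$. Let $K_0=\diag(\lambda_1,\dots,\lambda_{2n})$ and $\theta=(\mu_j/\sqrt{\lambda_j})_{j\le2n}$. Then $B=K_0^{-1/2}A=Z+\theta y'$, where $Z$ has independent standard Gaussian entries. Put
\[
H=A'A,\qquad G^\circ=\sum_{j>2n}x_jx_j',\qquad \sigma^2=\sum_{j>2n}\mu_j^2 .
\]
Thus $G=H+G^\circ$ and $\Delta^2=|\theta|^2+\sigma^2/\lambda_{2n}$. Let $h$ be the smallest eigenvalue of $H$, and
\[
U=1+\Delta^2+\frac{\|B\|^2}n+\frac{\|G^\circ\|+n\lambda_{2n}}h .
\]

\emph{Moments of $U$.} Projecting the columns of $B$ on a hyperplane orthogonal to $\theta$ gives $h\ge\lambda_{2n}s_{\min}^2$, where $s_{\min}$ is the least singular value of a standard Gaussian $(2n-1)\times n$ matrix. We use two standard inequalities \citep[Propositions A.3 and 10.1]{hmt}. The first is $\Prob(s_{\min}\le x\sqrt n)\le(4x)^n$. The second is $\E\|DZ_1\|\le|D|+\sqrt n\|D\|$, for a fixed $D$ and a standard Gaussian matrix $Z_1$ with $n$ columns. By the second inequality and Gaussian concentration, $\|B\|^2/n$ and $\|G^\circ\|/(n\lambda_{2n})$ have $L^{16}$ norm at most $C(\kappa+\Delta^2)$. By the first, $n\lambda_{2n}/h$ has $L^{16}$ norm at most $C$. Therefore $\E U^8\le C\Theta^2$.

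Since $H\le G\le UH$, we have $l_1\le n\lambda_1U^2$ and $l_n\ge n\lambda_{2n}/U$. So $\Lambda\le L+3\log U$, which gives the second bound in \eqref{eq:extra}.

\emph{A formula for $F$.} In polar coordinates $A=OH^{1/2}$, with $O'O=I$, Lebesgue measure is proportional to $(\det H)^{(n-1)/2}\dd H\dd O$, where $\mathrm{d}O$ is the uniform measure \citep{herz}. Up to a constant, then,
\[
F(G,y)=\E\int e^{\ell}\,\mathbf 1\{H>0\}\dd O ,
\]
where the expectation is over $(\xi_j)_{j>2n}$, $H$ stands for $G-G^\circ$, and
\[
\ell=\tfrac{n-1}2\log\det H-\tfrac12\tr(K_0^{-1}OHO')+\theta'K_0^{-1/2}OH^{1/2}y-\tfrac12|\theta|^2|y|^2 .
\]
The density is positive because the Gaussian sequence $(x_j)_{j>2n}$ has full support in $\ell^2$.

The derivatives of $\ell$ of order $i=1,2$ grow at most like $h^{-i}$ at the boundary of the cone $H>0$, and this is absorbed by the power of the determinant. Hence the integrand is $C^2$ in $(H,y)$. It and its first two derivatives decay exponentially in $\tr H$, locally uniformly in $y$. As $G^\circ$ is a quadratic polynomial in $y$ whose coefficients have all moments, we may differentiate twice under the integrals, and also under $\int F\dd G=1$.

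Let dots denote derivatives at $r=0$ along the line $(G+rT,y+r\eta)$. We obtain
\begin{equation}\label{eq:mixture}
(\log F)^{\textstyle\cdot}=\E(\dot\ell\mid G),\qquad
(\log F)^{\textstyle\cdot\cdot}=\E(\ddot\ell\mid G)+\operatorname{Var}(\dot\ell\mid G)\ge\E(\ddot\ell\mid G).
\end{equation}

\emph{The derivatives of $\ell$.} With $\beta=\sum_{j>2n}\mu_jx_j$ we have $\dot H=T-\eta\beta'-\beta\eta'$ and $\ddot H=-2\sigma^2\eta\eta'$. Put
\[
H_1=H^{-1/2}\dot HH^{-1/2},\qquad H_2=H^{-1/2}\ddot HH^{-1/2},\qquad M(r)=H^{-1/2}H(r)^{1/2}.
\]
If $SH^{1/2}+H^{1/2}S=N$, then $|H^{-1/2}S|\le|H^{-1/2}NH^{-1/2}|$; this is seen entry by entry in an eigenbasis of $H$. Apply it to the first two derivatives of the identity $(H(r)^{1/2})^2=H(r)$. The result is
\[
|\dot M|\le|H_1|,\qquad |\ddot M|\le|H_2|+2|H_1|^2 .
\]
Substituting $O=AH^{-1/2}$ after differentiating,
\begin{align*}
\dot\ell&=\tfrac{n-1}2\tr H_1-\tfrac12\tr(BH_1B')+\theta'B(\dot My+\eta)-|\theta|^2\ip y\eta,\\
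\ddot\ell&=\tfrac{n-1}2(\tr H_2-|H_1|^2)-\tfrac12\tr(BH_2B')+\theta'B(\ddot My+2\dot M\eta)-|\theta|^2|\eta|^2 .
\end{align*}
Here $\|B\|^2\le nU$, $|B'\theta|\le\sqrt n\,U$, $|\beta|^2\le\sigma^2\|G^\circ\|$ and $\sigma^2/h\le U^2/n$.

If $T=0$ and $|\eta|=1$, then $|H_1|^2\le4U^3/n$, and $H_2$ has rank at most one and norm at most $2U^2/n$. So $|\ddot\ell|\le CU^4$.

If $\eta=0$, then $H_2=0$ and $|H_1|\le U|G^{-1/2}TG^{-1/2}|$. In this case $|\ddot\ell|\le CnU|H_1|^2$, and also $|\dot\ell|\le CnU|H_1|$ when $T$ has rank one.

By \eqref{eq:mixture}, inequalities \eqref{eq:yy}--\eqref{eq:Gfirst} hold with $\Gamma=C\,\E(U^4\mid G)$. Finally, the information identity gives
$\E\ip y{\nabla_y\log F}^2=-\E\nabla_y^2\log F[y,y]\le|y|^2\,\E\Gamma$.
\end{proof}

\subsection{Distribution of the labels in the eigenbasis}

Write $G=V\diag(l)V'$ with $l=(l_1,\dots,l_n)$, choosing the signs of the eigenvectors at random. Put
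\[
a=V'y,\qquad \rho=|y|,\qquad \psi(a)=\log F(\diag(l),a),\qquad s=\nabla\psi(a)=V'\nabla_y\log F(G,y).
\]
By \eqref{eq:equiv}, the conditional density of $V$ given $l$, with respect to Haar measure, is proportional to $e^{\psi(V'y)}$. So, given $l$, the vector $a$ has density proportional to $e^\psi$ on the sphere of radius $\rho$.

For $z\in\R^n$, let $z_b$ be the vector obtained by setting to zero the coordinates outside the block $b$. Let $c_b=|a_b|^2$ and $\omega=(n+\ip as)/\rho^2$. By \eqref{eq:extra},
\begin{equation}\label{eq:omega}
\E(\omega-1)^2\le C\Theta/n .
\end{equation}

The next proposition is the central step. It says that the score $s$, which depends on the whole unknown model, is close to a vector computable from $a$ alone.

\begin{proposition}\label{prop:score}
For every block, $\E(k_b/c_b)^2\le C\Theta^2$. Moreover, the vector
\[
\zeta=s-\omega a+\sum_b\frac{k_b}{c_b}\,a_b
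\]
satisfies $\E|\zeta|^2\le Cn\,\Theta^2\varepsilon^2$.
\end{proposition}

\begin{proof}
Let $\partial_{ij}=a_i\partial_j-a_j\partial_i$ be the generator of the rotations in the plane $(i,j)$. Define
\[
D_b=\ip{a_b}{s}+k_b-\omega c_b,\qquad
I_b=\sum_{i<j\text{ in }b}(\partial_{ij}\psi)^2=c_b|s_b|^2-\ip{a_b}s^2 .
\]
Splitting $\zeta_b$ into its components parallel and orthogonal to $a_b$ gives
\begin{equation}\label{eq:split}
|\zeta|^2=\sum_b\frac{D_b^2}{c_b}+\sum_b\frac{I_b}{c_b}.
\end{equation}
Put $\Gamma_1=\Gamma+|\omega|$, so that $\E\Gamma_1^2\le C\Theta^2$.

We will integrate by parts on the sphere in two ways. First, let $\mathcal C$ be the $\sigma$-field generated by $l$ and all the $c_b$. Rotations preserve the surface measure, so for $i\ne j$
\begin{equation}\label{eq:ibp1}
\E\big((\partial_{ij}\psi)^2\mid l\big)=-\E\big(\partial_{ij}^2\psi\mid l\big).
\end{equation}
The same holds conditionally on $\mathcal C$ if $i$ and $j$ lie in one block.

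Second, let $x=c_b/\rho^2$ and $W=a_b-xa$. This field is tangent to the sphere, its divergence there is $k_b-nx$, and $\partial_Wc_b=2c_b(1-x)$. Since $D_b=\ip sW+k_b-nx$,
\begin{equation}\label{eq:ibp2}
\E(D_b\,\varphi\mid l)=-\E(\partial_W\varphi\mid l).
\end{equation}
We use \eqref{eq:ibp2} for $\varphi=c_b^{-2}$ and $\varphi=D_b/c_b$. This is legitimate because, for fixed $l$, the function $\psi$ is $C^2$ on the sphere and $c_b$ vanishes only in codimension $k_b\ge8$.

\emph{Step 1: the block norms are not small.} By \eqref{eq:yy},
\[
\sum_{i<j\text{ in }b}\partial_{ij}^2\psi\ge-(k_b-1)\big(\Gamma c_b+\ip{a_b}s\big).
\]
Together with \eqref{eq:ibp1}, this gives
\begin{equation}\label{eq:crude}
0\le\E(I_b\mid\mathcal C)\le(k_b-1)\,\E\big(\Gamma_1c_b+D_b-k_b\mid\mathcal C\big).
\end{equation}
Multiply by $c_b^{-2}$, and note that $\E(D_bc_b^{-2}\mid l)\le4\E(c_b^{-2}\mid l)$ by \eqref{eq:ibp2}. We get
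\[
(k_b-4)\,\E(c_b^{-2}\mid l)\le\E(\Gamma_1/c_b\mid l).
\]
By the Cauchy--Schwarz inequality, $\E((k_b/c_b)^2\mid l)\le4\E(\Gamma_1^2\mid l)$. This proves the first claim.

\emph{Step 2: the parallel components.} A direct computation gives $\partial_WW=(1-2x)W-x(1-x)a$. Hence
\[
\partial_WD_b=\nabla^2\psi[W,W]+(1-2x)(D_b-k_b+nx)-x(1-x)\big(\ip as+2n\big).
\]
As $|W|^2\le c_b$ and $\rho^2\ge n$, inequality \eqref{eq:yy} yields
$-\partial_WD_b/c_b\le\Gamma_1+4+(|D_b|+k_b)/c_b$.
Now \eqref{eq:ibp2} with $\varphi=D_b/c_b$ shows that
\[
\E\Big(\frac{D_b^2}{c_b}\;\Big|\;l\Big)\le\E\Big(\Gamma_1+4+\frac{3|D_b|+k_b}{c_b}\;\Big|\;l\Big).
\]
Using $3|D_b|\le D_b^2/2+5$ and Step 1, and summing over at most $n/k$ blocks,
\begin{equation}\label{eq:radial}
\E\sum_bD_b^2/c_b\le C\Theta\,n/k .
\end{equation}

\emph{Step 3: rotations between close eigenvalues.} By \eqref{eq:equiv}, rotating $a$ is the same as rotating $\diag(l)$ in the opposite direction. Let $E_{ij}$ denote the matrix units. The first two derivatives of the rotated matrix are
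\[
\pm(l_i-l_j)(E_{ij}+E_{ji})\qquad\text{and}\qquad-2(l_i-l_j)(E_{ii}-E_{jj}).
\]
Put $\bar\Gamma=\E(\Gamma\mid l)$ and
\[
d_i=\frac{n\bar\Gamma}{l_i}-\E\big(\nabla_G\log F(\diag(l),a)[E_{ii}]\mid l\big).
\]
By \eqref{eq:Gfirst}, $0\le d_i\le2n\bar\Gamma/l_i$. By \eqref{eq:ibp1} and \eqref{eq:GG}, for all $i<j$,
\begin{equation}\label{eq:pair}
0\le\E\big((\partial_{ij}\psi)^2\mid l\big)\le2(l_i-l_j)(d_j-d_i).
\end{equation}
In particular $d_1\le\dots\le d_n$. (Compare the order preservation property of \citet{st} for Wishart matrices.) The increments of this sequence can be summed by parts:
\begin{equation}\label{eq:telescope}
\sum_{i<n}l_{i+1}(d_{i+1}-d_i)\le l_nd_n+\sum_{i<n}(l_i-l_{i+1})d_i\le2n\bar\Gamma\Lambda .
\end{equation}

Fix $0<\delta\le1$. Call a block \emph{narrow} if the ratio of its largest to its smallest eigenvalue is at most $1+\delta$. At most $2\Lambda/\delta$ blocks are not narrow. For $i<j$ in a narrow block,
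\[
(l_i-l_j)(d_j-d_i)\le\delta\sum_{i\le r<j}l_{r+1}(d_{r+1}-d_r).
\]
A block contains at most $2k^2$ pairs, so \eqref{eq:pair} and \eqref{eq:telescope} give
\begin{equation}\label{eq:narrow}
\E\sum_{b\text{ narrow}}I_b\le8k^2\delta n\,\E(\Gamma\Lambda)\le Ck^2\delta nL\Theta^2 .
\end{equation}

\emph{Step 4: the orthogonal components.} Fix $N\ge1$. Call a block \emph{good} if it is narrow and $c_b\ge k/N$, and \emph{bad} otherwise. By \eqref{eq:narrow}, the good blocks contribute at most $CNk\delta nL\Theta^2$ to $\E\sum_bI_b/c_b$.

The set of bad blocks is $\mathcal C$-measurable, and their number is at most $2\Lambda/\delta+N^{-1}\sum_bk/c_b$. Apply \eqref{eq:crude}, with $D_b-k_b\le D_b^2/(4k_b)$. The contribution of the bad blocks is at most
\[
2k\,\E\Big[\Gamma_1\Big(\frac{2\Lambda}\delta+\frac1N\sum_b\frac k{c_b}\Big)\Big]+\E\sum_b\frac{D_b^2}{c_b}
\le C\Theta^2\Big(\frac{kL}\delta+\frac nN+\frac nk\Big).
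\]
Take $N=(kL/\sqrt n)^{-2/3}$ and $\delta=(Nn)^{-1/2}$. With \eqref{eq:split} and \eqref{eq:radial}, this proves the second claim.
\end{proof}

\subsection{Stability of the weights}

The weights $J_b$ are computed from $y_0$, whereas Proposition~\ref{prop:score} concerns $y=y_t$. To compare the two, put
\[
v=V'u,\qquad \tilde J_b=\frac{k_b}{c_b+k_b/k},\qquad S=\frac1n\sum_bk_b\tilde J_b .
\]
Note that $|P_by_0|=|a_b-tv_b|$.

\begin{lemma}\label{lem:stab}
Conditionally on $(l,a)$, the following hold.
\begin{enumerate}
\item[(a)] $\E\ip zv^2\le C|z|^2/n$ for every $z\in\R^n$.
\item[(b)] $\E\sum_b|J_b-\tilde J_b|\,|\ip{a_b}v|\le CS/\sqrt k$.
\item[(c)] $\Prob\big(\sum_bJ_b|v_b|^2<S/32\big)\le C/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $(l,a)$, the matrix $V$ is uniformly distributed among the orthogonal matrices with $V'y=a$. Hence $v=(t|u|^2/\rho^2)\,a+v^\perp$, where $v^\perp$ is uniform on a sphere in $a^\perp$ whose squared radius lies in $[1/2,1]$. This proves (a). In particular $\E|v_b|^2\le Ck/n$.

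(b) The square roots of the denominators of $J_b$ and $\tilde J_b$ are both at least $1$, and they differ by at most $|v_b|\le1$. So
\[
J_b\ge\tilde J_b/4,\qquad |J_b-\tilde J_b|\le C\tilde J_b|v_b|/\sqrt{c_b}.
\]
By (a) and the Cauchy--Schwarz inequality, the $b$-th term has expectation at most $C\tilde J_b\sqrt k/n$.

(c) The vectors supported on $b$ and orthogonal to $a_b$ form a subspace of $a^\perp$ of dimension $k_b-1$. Projecting on it gives $|v_b|^2\ge\beta_b/2$, where $\beta_b$ is a beta variable with mean $(k_b-1)/(n-1)$ and variance at most $2(k_b-1)/(n-1)^2$. The sum $\sum_b\tilde J_b\beta_b$ has mean at least $S/2$. By Minkowski's inequality its standard deviation is at most $CS/\sqrt k$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Optimality among all invariant classifiers}\label{sec:opt}

\begin{theorem}\label{th:main}
Consider two Gaussian classes with a common injective covariance operator, equal prior probabilities and $n/2$ training curves each. Let $1\le k\le n$, and let $\kappa,\Delta,\varepsilon$ be as in \eqref{eq:kL} and \eqref{eq:Delta}. There is an absolute constant $C$ such that
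\begin{enumerate}
\item[(a)] $R_n(\hat g)-R_n^*\le C(\kappa+\Delta^2)^4\,\varepsilon$;
\item[(b)] $R_n(\hat g)\le C(\sqrt\kappa/\Delta+\varepsilon)$;
\item[(c)] $R_n(\hat g)-R_n^*\le C(\kappa^4\varepsilon)^{1/9}$, whatever the mean functions are.
\end{enumerate}
\end{theorem}

\begin{proof}
We may make the assumptions of Section~\ref{sec:prop}, since otherwise $\varepsilon\ge c$ and all three bounds are trivial. Write $f_t=F(\cdot,y_t)$, and let $\E_t$ be the corresponding expectation.

(a) The excess error is $\frac12\int|f_1-f_{-1}|\dd G$, the integral being over the set where $\hat g$ chooses the label with the smaller likelihood. Put $r_t=f_t/q_t$. If $q_1\ge q_{-1}$ and $f_1<f_{-1}$, then $f_{-1}-f_1\le q_{-1}(r_{-1}-r_1)$. The other case is symmetric. So, on that set, Proposition~\ref{prop:rule} gives
\[
|f_1-f_{-1}|\le\min(q_1,q_{-1})\,|r_1-r_{-1}|\le\sqrt e\int_{-1}^1q_t\,|\partial_tr_t|\dd t .
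\]
Integrating in $G$,
\begin{equation}\label{eq:path}
R_n(\hat g)-R_n^*\le\int_{-1}^1\E_t\big|\partial_t\log f_t-\partial_t\log q_t\big|\dd t .
\end{equation}

Fix $t$. We have $\partial_t\log f_t=\ip sv$ and $\partial_t\log q_t=\ip av-\sum_bJ_b\ip{a_b}v$. Their difference equals
\[
\ip\zeta v+(\omega-1)\ip av-\ip zv+\sum_b(J_b-\tilde J_b)\ip{a_b}v,
\qquad z=\sum_b\Big(\frac{k_b}{c_b}-\tilde J_b\Big)a_b .
\]
We bound the expected absolute value of each term, using Proposition~\ref{prop:score} and Lemma~\ref{lem:stab}. The first is at most $C\Theta\varepsilon$. The second is at most $C\sqrt{\Theta/n}$ by \eqref{eq:omega}, because $|\ip av|\le1$. Since $k_b/k\le2$, we have $|z|^2\le\sum_b(k_b/c_b)^2$, so the third is at most $C\Theta/\sqrt k$. The fourth is at most $C\,\E S/\sqrt k\le C\Theta/\sqrt k$. Now (a) follows from \eqref{eq:path}.

(b) Let $\Delta>0$ and let $t=\pm1$ be the true label. By Proposition~\ref{prop:rule}, an error implies
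\[
\sum_bJ_b|v_b|^2\le\Big|\sum_bJ_b\ip{a_b}v\Big| .
\]
Since $\sum_b\tilde J_b^2c_b\le nS$, Lemma~\ref{lem:stab}(a,b) bounds the conditional mean of the right-hand side by $C(\sqrt S+S/\sqrt k)$. Lemma~\ref{lem:stab}(c) and Markov's inequality then give
\begin{equation}\label{eq:errS}
\Prob(\hat g\ne t\mid l,a)\le C\big(S^{-1/2}+k^{-1/2}\big).
\end{equation}
Let $i_0=\lceil3n/4\rceil$, and let $P$ be the sum of the $P_b$ over the blocks contained in $\{i_0,\dots,n\}$. Its rank is at least $n/8$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:invS}
1/S\le C\big(|Py|^2/n+1/k\big).
\end{equation}

It remains to bound $|Py|$. On the orthogonal complement of $y,\xi_1,\dots,\xi_{n/2}$, the quadratic form of $G$ is that of $\sum_{j>n/2}\lambda_j\xi_j\xi_j'$. The expected trace of the latter matrix is $n^2\kappa\lambda_{2n}$. This bounds the expected sum of the $n/2-1$ smallest eigenvalues of $G$, and so $\E l_{i_0}\le Cn\kappa\lambda_{2n}$. Now let
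\[
\phi=\frac1{\Delta^2}\sum_j\frac{\mu_j}{\max(\lambda_j,\lambda_{2n})}\,e_j .
\]
Then $\ip\phi\mu=1$, $\|\phi\|^2\le1/(\lambda_{2n}\Delta^2)$ and $\ip{\K\phi}\phi\le1/\Delta^2$. It follows that $\E|\X^*\phi-y|^2\le n/\Delta^2$, while $|P\X^*\phi|^2\le l_{i_0}\|\phi\|^2$. Hence $\E|Py|^2\le Cn\kappa/\Delta^2$. With \eqref{eq:errS} and \eqref{eq:invS}, this proves (b).

(c) We may assume that $\gamma=\kappa^4\varepsilon\le1$. Use (a) if $\Delta^2\le\kappa\gamma^{-2/9}$, and (b) otherwise.
\end{proof}

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{th:main}, suppose that $A_1j^{-\tau}\le\lambda_j\le A_2j^{-\tau}$ for all $j$, where $\tau>1$ and $A_1,A_2>0$. Take $k=\lceil n^{1/5}\rceil$. Then, uniformly over all such eigenvalues, all eigenfunctions and all means,
\[
R_n(\hat g)-R_n^*=O\big(n^{-1/90}\log^{1/27}n\big).
\]
Over any set of such models on which $\Delta$ is bounded, the bound improves to $O(n^{-1/10}\log^{1/3}n)$.
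\end{corollary}

\begin{proof}
Here $\kappa=O(1)$ and $L=O(\log n)$, so $\varepsilon=O(n^{-1/10}\log^{1/3}n)$.
\end{proof}

\begin{remark}\rm
The block length in Corollary~\ref{cor:power} does not depend on $\tau$ or on the means. We do not claim that the exponents are optimal, and the bounds say little about small samples. The proof works in any separable Hilbert space of dimension at least $2n$. It therefore also covers discriminant analysis in $\R^p$ with $2n\le p=O(n)$ and a bounded condition number.
\end{remark}

\section{Two situations where no classifier is best}\label{sec:neg}

Step 3 of Proposition~\ref{prop:score} shows that rotations between neighbouring eigenvectors hardly change the likelihood. This fails when the relative gaps between eigenvalues are much larger than $n^{-1/2}$. An invariant rule can then identify the eigenfunctions one by one, and knowledge of the model becomes valuable.

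Let $r=\sqrt n/\log^3n$. For an integer $p\le n/4$, let $\K$ have eigenvalues
\begin{equation}\label{eq:example}
\lambda_j=e^{-j/r}\ \ (j\le p),\qquad \lambda_j=n^{-10}\lambda_p\ \ (p<j\le2n),\qquad \lambda_j=2^{2n-j}\lambda_{2n}\ \ (j>2n).
\end{equation}
Then $\kappa\le2$ and $L\le1+p/r+10\log n$. The following lemma is a relative perturbation bound of the kind studied by \citet{jw}.

\begin{lemma}\label{lem:loc}
Let $n/5\le\nu\le n$ and $p\le\nu/4$. Let $(\tilde\lambda_j,\tilde e_j)$ be the eigenpairs of a sample covariance operator $\widetilde\K$ with $\nu$ degrees of freedom, for Gaussian data with the covariance \eqref{eq:example}. Put $\phi_j=\K^{1/2}\tilde e_j/\tilde\lambda_j^{1/2}$. With probability tending to one,
\[
\min_{j\le p}\ip{\phi_j}{e_j}^2\ge1-o(1),\qquad
\Big\|\sum_{j\le p}\phi_j\otimes\phi_j\Big\|\le\big(1-\sqrt{p/\nu}\big)^{-2}+o(1).
\]
\end{lemma}

\begin{proof}
The associated Gram matrix is $\sum_j\lambda_j\xi_j\xi_j'$, with $\xi_j$ standard Gaussian in $\R^\nu$. Consider first the sum over $j\le p$, written in the basis obtained from $\xi_1,\dots,\xi_p$ by the Gram--Schmidt process. In this basis $\xi_j$ has $j-1$ standard Gaussian coordinates, followed by a $\chi_{\nu-j+1}$ coordinate and by zeros. With probability tending to one, the matrix is therefore $\diag(d_1,\dots,d_p)+E$, where $d_i=\lambda_i(\nu-i)$ and
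\[
|E_{ih}|\le\eta\min(d_i,d_h)\le\eta\sqrt{d_id_h}\,e^{-|i-h|/(2r)},\qquad \eta=\frac{C\log n}{\sqrt n}.
\]

Let $z$ be a unit eigenvector with eigenvalue $l$, and let $d_j$ be closest to $l$ among $d_1,\dots,d_p$. For $i\ne j$ we have $|l-d_i|\ge|d_i-d_j|/2$, and hence $\max(d_i,d_j)\le2(1+r/|i-j|)\,|l-d_i|$. Summing over the rows $i\ne j$ of the eigenvalue equation,
\[
\sum_{i\ne j}\sqrt{\max(d_i,d_j)}\,|z_i|
\le2\eta\sum_h\sqrt{d_h}\,|z_h|\sum_{i\ne j}\Big(1+\frac r{|i-j|}\Big)e^{-|i-h|/(2r)}
\le\frac C{\log n}\sum_h\sqrt{d_h}\,|z_h| .
\]
Thus $\sum_{i\ne j}|z_i|=o(|z_j|)$, and the $j$-th row gives $|l-d_j|\le2\eta d_j$. By orthogonality, different eigenvectors have different indices $j$. Since $\eta=o(1/r)$, the index of the $j$-th eigenvector is $j$, and all gaps are at least $cd_p/r$.

The terms with $j>p$ have trace $O_P(n^{-8}\lambda_p)$, which is negligible compared with these gaps. So the $j$-th eigenpair $(l_j,z^{(j)})$ of the full Gram matrix satisfies, uniformly in $j\le p$,
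\[
\ip{\phi_j}{e_j}^2=\frac{\nu\lambda_j^2\ip{\xi_j}{z^{(j)}}^2}{l_j^2}=\frac\nu{\nu-j}+o(1).
\]

For the second claim let $w=\sum_{j\le p}\beta_j\tilde e_j/\tilde\lambda_j^{1/2}$ with $|\beta|=1$. Then $\|\widetilde\K^{1/2}w\|=1$ and $\|w\|^2\le C/\lambda_p$. Deleting the coordinates of $w$ along $e_j$, $j>p$, changes $\|\widetilde\K^{1/2}w\|$ and $\|\K^{1/2}w\|$ by $o(1)$. The claim follows because the least singular value of a standard Gaussian $\nu\times p$ matrix is at least $\sqrt\nu-\sqrt p-o_P(\sqrt n)$.
\end{proof}

\begin{theorem}\label{th:neg}
For each even $n$, let $g_n$ be any classifier, invariant or not.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ with the following property. For all large $n$ there is a Gaussian model with a common covariance, $\kappa\le2$ and $L\le\sqrt n\log^3n$, in which $R_n(g_n)-R_n^*\ge c$.
\item[(b)] For all large $n$ there is a Gaussian model with zero means and two different covariances, each with $\kappa\le3$ and $L\le3\log^4n$, in which $R_n(g_n)-R_n^*\ge\frac12-o(1)$.
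\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we draw the model at random, and bound the averages of $R_n(g_n)$ and of $R_n^*$. By standardized coordinates we mean $\ip x{e_j}/\sqrt{\lambda_j}$, with the $\lambda_j$ of \eqref{eq:example}.

(a) Take $p=\lfloor n/8\rfloor$ and $m_\pm=\pm\sum_{j\le p}\sqrt{\lambda_j}\,\theta_je_j$. The $\theta_j$ are independent, equal to $\pm n^{-1/2}$ with probability $\pi/2$ each and to zero otherwise. Here $\pi\le1/2$ is a small constant.

The training data are summarized by independent variables $z_j\sim N(\sqrt n\,\theta_j,1)$. The posterior means satisfy $\sqrt n\,|\bar\theta_j|\le2\pi|\sinh z_j|$. Given the data and either label, the standardized coordinates of $X_{n+1}$ are independent. For $j\le p$, the $j$-th one has $\chi^2$ divergence at most $\bar\theta_j^2+n^{-2}$ from $N(0,1)$. The expected total Kullback--Leibler divergence is thus at most $C\pi^2+1/n$. By Pinsker's inequality, the average of $R_n(g_n)$ is at least $\frac12-C\pi-o(1)$.

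Now let $\mathcal S=\{j:\theta_j\ne0\}$, and let $\widetilde\K$ be the pooled within-class covariance, so that $\nu=n-2$. Consider the invariant rule given by the sign of
\[
\sum_{j\in\mathcal S}\tilde\lambda_j^{-1}\,\ip{\bar X_+-\bar X_-}{\tilde e_j}\,\big\langle X_{n+1}-\tfrac12(\bar X_++\bar X_-),\tilde e_j\big\rangle .
\]
Put $\Pi=\sum_{j\in\mathcal S}\phi_j\otimes\phi_j$. Let $T=\theta+\xi/\sqrt n$ be $(\bar X_+-\bar X_-)/2$ in standardized coordinates. The operator $\widetilde\K$, the noise $\xi$, the vector $\theta$ and the midpoint of the training means are independent. Given $(\Pi,T,\theta)$, the error probability of the rule is
\[
\Phi\Big(-\frac{\ip{\Pi T}\theta}{\sqrt{1+1/n}\;|\Pi T|}\Big),
\]
where $\Phi$ is the standard normal distribution function.

By Lemma~\ref{lem:loc}, $\|\Pi\|\le C$ with probability tending to one. With respect to the signs of the $\theta_j$, the quantity $\ip{\Pi\theta}\theta$ then has mean at least $(1-o(1))\,\#\mathcal S/n$ and variance $O(1/n)$. Also $\#\mathcal S/n\to\pi/8$ and $\ip{\Pi\xi}\theta/\sqrt n\to0$ in probability. Hence $\ip{\Pi T}\theta\ge\pi/9$ and $|\Pi T|^2\le C\pi$ with probability tending to one. The average of $R_n^*$ is therefore at most $\frac12-c\sqrt\pi+o(1)$. A small fixed $\pi$ proves (a).

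(b) Take $p=2d$ with $d=\lceil\sqrt n\log n\rceil$. In standardized coordinates, a curve of class $-1$ is a standard Gaussian sequence $\xi$, and a curve of class $+1$ is $(I+N)\xi$. The entries $N_{ji}$ with $i\le d<j\le2d$ are independent $N(0,\sigma^2)$ variables, where $\sigma^2=1/(n\log^{3/2}n)$. All other entries are zero. Then, in probability,
\[
\|N\|\to0,\qquad |N|^2\sim d^2\sigma^2\to\infty .
\]
So both covariances satisfy the stated bounds with probability tending to one.

Write $x^{(1)}$ and $x^{(2)}$ for the first two groups of $d$ standardized coordinates. The training data follow a linear regression of $x^{(2)}$ on $x^{(1)}$, with an $(n/2)\times d$ standard Gaussian design $Z$. The $d$ nonzero rows of $N$ are independent and Gaussian a posteriori, with covariance $\Sigma=(\sigma^{-2}I+Z'Z)^{-1}$. Since $\sigma^2I-\Sigma\le\sigma^4Z'Z$, the posterior mean satisfies $\E|\bar N|^2\le nd^2\sigma^4$.

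For a new curve of class $+1$, the predictive law of $x^{(2)}$ given $x^{(1)}$ is Gaussian, with mean $\bar Nx^{(1)}$ and covariance $(1+x^{(1)\prime}\Sigma x^{(1)})I$. Its expected Kullback--Leibler divergence from the standard Gaussian law is at most $C\sigma^4(nd^2+d^3)\to0$. So the average of $R_n(g_n)$ is at least $\frac12-o(1)$.

To bound $R_n^*$, compute a sample mean $\tilde m$ and a sample covariance $\widetilde\K$ from $\lfloor n/4\rfloor$ curves of class $-1$. For each $\epsilon\in\{-1,1\}^p$, consider the rule which chooses $+1$ when
\[
\sum_{i,j}\epsilon_i\epsilon_jN_{ji}\,\frac{\ip{x-\tilde m}{\tilde e_i}\ip{x-\tilde m}{\tilde e_j}}{(\tilde\lambda_i\tilde\lambda_j)^{1/2}}>\frac{|N|^2}2 .
\]
Since $p=o(n)$, Lemma~\ref{lem:loc} provides signs, independent of $N$, with $\max_{j\le p}\|\epsilon_j\phi_j-e_j\|=o(1)$. For these signs the left-hand side is a quadratic form in the standardized coordinates of $x-\tilde m$, with matrix $A=\sum_{i,j}\epsilon_i\epsilon_jN_{ji}\phi_j\phi_i'$. Taking second moments over the entries of $N$ shows that $|A-N|$ and $\tr A$ are both $o_P(|N|)$.

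Given $A$ and $N$, the form therefore has mean $o(|N|^2)$ in class $-1$ and mean $(1+o(1))|N|^2$ in class $+1$. Its standard deviation is $O(|N|)$ in both. So one of the $2^p$ rules has error probability $o_P(1)$.

Select the rule that minimizes the average of the two class error rates on the unused training curves, breaking ties at random. This procedure is invariant. By Hoeffding's inequality and a union bound, the selection costs $O(\sqrt{p/n})=o(1)$. Hence the average of $R_n^*$ tends to zero.
\end{proof}

\begin{remark}\rm
For a common covariance and bounded $\kappa$, Theorems~\ref{th:main} and~\ref{th:neg}(a) locate the threshold for $L$ at $\sqrt n$, up to the factor $\log^3n$. We do not know whether a condition on $\kappa$ is necessary. Theorem~\ref{th:neg}(b) uses $L$ of order $\log^4n$, so it does not settle the case of two different covariances with exactly polynomial decay.
\end{remark}

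\end{document}
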